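\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\two}{\textsc{TwoCounters}}

\begin{document}
\title{Private Online Submodular Minimization Without Looking Back}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $\eps$-differentially private online submodular minimization over $n$ elements and $T$ rounds, when each cost function can be evaluated polynomially many times, but only in the round in which it arrives. Without privacy this restriction is harmless, and the optimal regret is $\Theta(\sqrt{nT})$.

Our main result is that privacy has a multiplicative price in this model, even against an oblivious adversary. For $n/\eps\le T\le n^{5/3}/\eps$ and $n$ at least a large constant times $\log T$, the minimax regret is $\tilde\Theta(\sqrt{nT/\eps})$. The lower bound allows unlimited memory and computation. It separates oblivious from i.i.d.\ sequences, for which we obtain regret $\tilde O(\sqrt{nT}+n/\eps)$.

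Our second result is that the price becomes additive over long horizons. We give an algorithm with regret $4\sqrt{nT}+\tilde O(n^2/\eps)$ that uses $n+1$ evaluations and nearly linear time per round. Thus the smallest additive price that is valid across horizons lies between $n^{4/3}/\eps$ and $n^2/\eps$, up to logarithmic factors.
\end{abstract}

\section{Introduction}

Online algorithms often learn from people who are present only briefly and whose data must be protected. Online gradient descent suits the first constraint, since it questions each person once and never returns. We ask what the two constraints cost together.

A function $f:2^{[n]}\to\mathbb R$ is \emph{submodular} if $f(S\cap S')+f(S\cup S')\le f(S)+f(S')$ for all $S,S'$. In \emph{online submodular minimization}, an oblivious adversary fixes submodular functions $f_1,\dots,f_T:2^{[n]}\to[-1,1]$. In round $t$ the learner plays a set $S_t$ and only then gains access to $f_t$. Its performance is measured by
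\[
\Reg(T)=\sum_{t=1}^T f_t(S_t)-\min_{S\subseteq[n]}\sum_{t=1}^T f_t(S).
\]
Each $f_t$ is the data of one person.

\begin{definition}[Differential privacy \cite{DMNS06}]
An algorithm is \emph{$\eps$-differentially private} if replacing one function in the sequence changes the probability of any event concerning $(S_1,\dots,S_T)$ by a factor of at most $e^\eps$.
\end{definition}

A submodular function has $2^n$ values, so algorithms access it through evaluations. We keep track of how many they make, and when.

\begin{definition}[Access model]
After playing $S_t$, a \emph{$(Q,R)$-algorithm} makes at most $Q$ adaptively chosen evaluations $f_s(S)$ with $t-R\le s\le t$. It is \emph{streaming} if $R=0$. Its memory and computation are unlimited, and its evaluations need not be private.
\end{definition}

Cardoso and Cummings \cite{CC18} introduced the private problem. They stated regret bounds of $\tilde O(n^{3/2}\sqrt T/\eps)$ with full information and $\tilde O(n^{3/2}T^{3/4}/\eps)$ with bandit feedback. Both of their algorithms are streaming, with $Q=n+1$ and $Q=1$. The optimal non-private regret $\Theta(\sqrt{nT})$ is also attained by a streaming algorithm with $Q=n+1$ \cite{HK12}. Privately selecting one of $2^n$ sets offline costs $O(n/\eps)$, so the natural target is $\tilde O(\sqrt{nT}+n/\eps)$. We show that no streaming algorithm with polynomially many evaluations reaches it.

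\paragraph{Motivating Example.}
A service offers each visitor a bundle of complementary features. During the visit it may ask how she would value other bundles, and it may store her answers indefinitely. Later visitors may suggest a bundle that nobody thought to ask her about, but by then she is gone. A non-private service can achieve optimal regret without this missing answer. Our lower bound exploits exactly such answers against a private service.

\subsection{Our Results and Techniques}

Throughout, $n,T\ge2$ and $0<\eps\le1$. Tildes hide powers of $\log(nT)$.

\begin{theorem}[Informal]
Let $T\ge n/\eps$, and let $n$ be at least a large constant times $\log T$. For every $\eps$-differentially private streaming algorithm with $Q=\mathrm{poly}(n,T)$, there is a fixed sequence on which
\[
\E[\Reg(T)]=\tilde\Omega\Big(\min\Big\{\sqrt{nT/\eps},\ n^{4/3}/\eps\Big\}\Big).
\]
\end{theorem}

The hard functions have a visible minimizer, which changes slightly too fast to be followed privately. They also share a planted set whose cost is slightly negative. The visible minimizers gradually leak information about the planted set. We therefore make each function compare only elements about which the learner has identical evidence. The evidence needed to find the planted set inside a function then arrives after that function has expired.

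\begin{theorem}[Informal]
There is an $\eps$-differentially private streaming algorithm that uses $n+1$ evaluations and $O(n\log(nT))$ operations per round and has
\[
\E[\Reg(T)]\le\min\Big\{\tilde O\big(\sqrt{nT/\eps}\big),\ 4\sqrt{nT}+\tilde O(n^2/\eps)\Big\}.
\]
\end{theorem}

The obstacle to the second bound is that subgradients taken at a noisy iterate are correlated with the noise. We keep two independent noisy sums of the subgradients. One decides where to evaluate and the other decides what to play. A concave penalty on $|S|$ makes the played set so stable that, with high probability, it lies on the evaluated chain. The problem then becomes linear, with losses independent of the noise used to play.

\begin{theorem}[Informal]
There is an $\eps$-differentially private streaming algorithm with $Q=\mathrm{poly}(n)$ whose expected regret on i.i.d.\ functions is $\tilde O(\sqrt{nT}+n/\eps)$.
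\end{theorem}

Together with the lower bound of \cite{HK12}, the first two theorems give the minimax regret for every polynomial budget $Q\ge n+1$:
\[
\tilde\Theta\big(\sqrt{nT/\eps}\big)\ \text{ if }\ \frac n\eps\le T\le\frac{n^{5/3}}\eps,
\qquad\qquad
\tilde\Theta\big(\sqrt{nT}\big)\ \text{ if }\ T\ge\frac{n^3}{\eps^2}.
\]
The first rate assumes the condition on $n$ in Theorem 1.

For example, take $\eps=n^{-2/3}$ and $T=n^{7/3}$. Regret $\tilde O(n^{5/3})$ is achievable without privacy, and privately on i.i.d.\ functions. The private streaming regret on arbitrary sequences is $\tilde\Theta(n^2)$. Theorem \ref{thm:lower} shows more: a private algorithm with regret $\tilde O(n^{5/3})$ needs either $Q=2^{\tilde\Omega(n)}$ or $R=\tilde\Omega(T)$.

We do not determine the minimax regret between the two ranges of $T$. Our lower bound does not cover approximate privacy or unlimited access to past functions.

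\subsection{Related Work}

The algorithms of \cite{CC18} apply the private convex learner of Smith and Thakurta \cite{ST13} to Lov\'asz extensions. Kairouz et al.\ \cite{KMSTTX21} obtained a $\sqrt{T/\eps}$ dependence for convex losses. Our $\tilde O(\sqrt{nT/\eps})$ upper bound is their argument in the $\ell_1/\ell_\infty$ geometry. The new fact is that it is optimal. Agarwal and Singh \cite{AS17} showed that privacy has an additive price for linear losses. We use their idea of giving the noise the same law in every round.

Asi et al.\ \cite{AKLT24} obtained regret $\tilde O(\sqrt T+\sqrt d\,T^{1/3}/\eps^{2/3})$ for $d$-dimensional convex losses under approximate privacy. The closest additive bound is the recent one of Asi et al.\ \cite{AFKKST26}, who achieve $(\sqrt T+1/\eps)\,\mathrm{polylog}(N,T)$ for $N$ experts. With $N=2^n$ this gives $\mathrm{poly}(n,\log T)(\sqrt T+1/\eps)$ and reads all $2^n$ values in each round. They leave open a polynomial-time algorithm for convex losses. Theorem \ref{thm:upper} provides one for submodular losses, with the optimal leading term.

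The lower bounds of \cite{AFKT23} that exceed the stochastic rate use an adaptive adversary. The lower bound of \cite{AKLT24} applies to a class of algorithms that rarely switch. Ours restricts only access to the data.

Hiding a set from value queries is a classical technique \cite{GHIM09,SF11}. The balance of $n^{1/3}$ groups of size $n^{2/3}$ also arises in parallel submodular minimization \cite{CCK21}. Our use of group privacy is a packing argument in the style of \cite{HT10}. It is known that concave cardinality penalties cluster coordinates \cite{Bach11}. Our i.i.d.\ algorithm combines the localization method of \cite{FKT20} with the doubling reduction of \cite{AFKT23}.

\section{Preliminaries}

For $v\in\mathbb R^n$ we write $v(S)=\sum_{i\in S}v_i$. The indicator vector of $S$ is $\mathbf 1_S$, and $\clip$ is the projection onto $[0,1]^n$. We use Hoeffding's inequality: if $X$ is a sum of independent terms whose ranges have lengths $c_i$, then $\Pr[X-\E X\ge s]\le\exp(-2s^2/\sum_ic_i^2)$.

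\subsection{Submodular Functions}

An order $\pi$ of $[n]$ has prefixes $\emptyset=B_0\subset\dots\subset B_n=[n]$. The \emph{greedy vector} $g(f,\pi)$ assigns $f(B_j)-f(B_{j-1})$ to the $j$-th element, and takes $n+1$ evaluations to compute. The \emph{Lov\'asz extension} of a submodular $f$ is the convex function
\[
\hat f(x)=f(\emptyset)+\max_\pi\langle g(f,\pi),x\rangle,\qquad x\in\mathbb R^n.
\]

\begin{lemma}[\cite{Fuj05,Bach13}]\label{lem:greedy}
Let $f:2^{[n]}\to[-1,1]$ be submodular and let $g=g(f,\pi)$.
\begin{enumerate}
\item $f(S)\ge f(\emptyset)+g(S)$ for every $S$, with equality for prefixes of $\pi$.
\item $\hat f(x)=f(\emptyset)+\langle g,x\rangle$ whenever $x$ is nonincreasing along $\pi$.
\item For $x\in[0,1]^n$ and $\theta$ uniform in $[0,1]$, $\hat f(x)=\E f(\{i:x_i>\theta\})$.
\item $\hat f(x\wedge y)+\hat f(x\vee y)\le\hat f(x)+\hat f(y)$, where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum.
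\end{enumerate}
\end{lemma}

Part 1, applied to $S$ and its complement, gives $|g(S)|\le2$. Hence $\|g\|_2\le\|g\|_1\le4$, and $\hat f$ is $4$-Lipschitz in $\ell_\infty$.

\subsection{Tools from Differential Privacy}\label{sec:tools}

Post-processing preserves privacy. By \emph{group privacy}, replacing $B$ functions changes probabilities by a factor of at most $e^{\eps B}$. We write $\Lap(b)$ for a vector of $n$ independent Laplace variables of scale $b$. Shifting its density by $v$ changes the density by a factor of at most $e^{\|v\|_1/b}$.

We use the following form of tree aggregation \cite{DNPR10,CSS11,AS17}. Set
\[
h=\lceil\log_2T\rceil+1,\qquad b=16h/\eps,\qquad \sigma=hb\ln(2nhT)=\tilde O(1/\eps).
\]
A \emph{counter} receives vectors $g_1,g_2,\dots$, with partial sums $G_t=\sum_{s\le t}g_s$. When a dyadic interval $I\subseteq[T]$ ends, it stores $\sum_{s\in I}g_s+\Lap(b)$. At the start of round $t$ it adds up the stored vectors in the dyadic decomposition of $[t-1]$. It then adds fresh $\Lap(b)$ vectors until there are exactly $h$ noise terms.

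The output is $G_{t-1}+Z_t$, where $Z_t$ depends only on the counter's own coins. Every $Z_t$ has the law of a sum $Z$ of $h$ independent $\Lap(b)$ vectors. The Laplace tail bound and a union bound give
\begin{equation}\label{eq:noise}
\Pr[\|Z\|_\infty>\sigma]\le\frac1{2T},\qquad \E\|Z\|_\infty\le hb(1+\ln n)\le\sigma.
\end{equation}

\section{Oblivious Setting: Upper Bounds}

Fix $\eta>0$ and $w\ge0$. For $v\in\mathbb R^n$ and $\theta\in[0,1]$, define
\[
J_{v,\theta}(S)=v(S)+\frac\theta\eta|S|+w|S|(n-|S|).
\]
Sort the elements by nondecreasing $v_i$, breaking ties by index. The last two terms depend only on $|S|$, so some prefix minimizes $J_{v,\theta}$ over all sets. Let $S(v,\theta)$ be the shortest such prefix. It can be found with one sort and one scan.

\begin{algorithm}[h]
\caption{\two$(\eta,w,\eps)$}
\begin{algorithmic}
\State Create two independent counters, the \emph{order counter} and the \emph{play counter}
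\For{$t=1,\dots,T$}
\State Read $a_t$ from the order counter and $v_t$ from the play counter
\State Draw $\theta_t$ uniformly from $[0,1]$ and play $S_t=S(v_t,\theta_t)$
\State Let $\pi_t$ sort the coordinates of $a_t$ in nondecreasing order
\State Evaluate $g_t=g(f_t,\pi_t)$ and pass it to both counters
\EndFor
\end{algorithmic}
\end{algorithm}

Each round takes $n+1$ evaluations and $O(n\log(nT))$ arithmetic operations and random draws.

\begin{theorem}[Privacy guarantee]
\two{} is $\eps$-differentially private, even if the orders $\pi_t$ are also published.
\end{theorem}

\begin{proof}
Fix the thresholds $\theta_t$ and the padding noise, which are independent of the data. Let $Y=(Y_{I,c})$ list the stored vectors, over dyadic intervals $I$ and both counters $c$. Each pair $(S_t,\pi_t)$ is determined by the entries of $Y$ for intervals ending before $t$. By the chain rule, the density of $Y$ is
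\[
\prod_{I,c}p\Big(Y_{I,c}-\sum_{s\in I}g(f_s,\pi_s(Y))\Big),
\]
where $p$ is the density of $\Lap(b)$. At a fixed $Y$, replacing one function affects at most $2h$ factors and shifts each argument by at most $8$ in $\ell_1$. The density therefore changes by a factor of at most $e^{16h/b}=e^\eps$.
\end{proof}

\begin{theorem}[Regret guarantee]\label{thm:upper}
On every fixed sequence, \two{} satisfies the following bounds.
\begin{enumerate}
\item If $w=3\sigma$ and $\eta=\frac14\sqrt{n/T}$, then $\E[\Reg(T)]\le4\sqrt{nT}+2n^2\sigma$.
\item If $w=0$ and $\eta=\frac16\sqrt{n/(\sigma T)}$, then $\E[\Reg(T)]\le7\sqrt{n\sigma T}$.
\end{enumerate}
\end{theorem}

\subsection{Regret Analysis of \two}

We first show that the played set ends at a wide gap in the sorted order.

\begin{lemma}\label{lem:gap}
If $S=S(v,\theta)$, $i\in S$ and $j\notin S$, then $v_j-v_i\ge2w$.
\end{lemma}

\begin{proof}
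Let $m=|S|$. Neither removing $i$ nor adding $j$ decreases $J_{v,\theta}$, so
\[
-v_i-\theta/\eta+w(2m-n-1)\ge0,\qquad v_j+\theta/\eta+w(n-2m-1)\ge0.
\]
Add the two inequalities.
\end{proof}

Next we identify the mean of the played set as a regularized leader. Define
\[
\Psi(x)=\frac{\|x\|_2^2}{2\eta}+w\sum_{i<j}|x_i-x_j|,\qquad
\Phi(v)=\min_{x\in[0,1]^n}\big\{\lang v,x\rangle+\Psi(x)\big\},
\]
and let $x(v)=\E_\theta\mathbf 1_{S(v,\theta)}$.

\begin{lemma}\label{lem:leader}
For all $v,g\in\mathbb R^n$, we have $\langle g,x(v)\rangle\le\Phi(v+g)-\Phi(v)+\frac\eta2\|g\|_2^2$.
\end{lemma}

\begin{proof}
Every $x\in[0,1]^n$ satisfies
\[
\langle v,x\rangle+\Psi(x)=\int_0^1J_{v,\theta}(\{i:x_i>\theta\})\,d\theta.
\]
Adding the optimality inequalities at two thresholds shows that $|S(v,\theta)|$ is nonincreasing in $\theta$. These sets are prefixes of one order, so $\{i:x(v)_i>\theta\}=S(v,\theta)$ for almost every $\theta$. Thus $x(v)$ attains the minimum in $\Phi(v)$. By strong convexity, every $x$ in the cube satisfies
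\[
\langle v+g,x\rangle+\Psi(x)\ge\Phi(v)+\frac{\|x-x(v)\|_2^2}{2\eta}+\langle g,x\rangle
\ge\Phi(v)+\langle g,x(v)\rangle-\frac\eta2\|g\|_2^2.\qedhere
\]
\end{proof}

The next lemma is the reason for keeping two counters.

\begin{lemma}\label{lem:linear}
For every fixed set $S^*$,
\[
\E\sum_{t=1}^T\big(g_t(S_t)-g_t(S^*)\big)\le\frac n{2\eta}+8\eta T+\frac{wn^2}4+n\sigma.
\]
\end{lemma}

\begin{proof}
The vectors $g_1,\dots,g_T$ are determined by the fixed input and the coins of the order counter. Condition on these coins. Then $v_t$ has the law of $G_{t-1}+Z$, and Lemma \ref{lem:leader} gives
\[
\E g_t(S_t)\le\E\Phi(G_t+Z)-\E\Phi(G_{t-1}+Z)+8\eta.
\]
The sum over $t$ telescopes. Since $\E Z=0$,
\[
\E\Phi(G_T+Z)\le G_T(S^*)+\Psi(\mathbf 1_{S^*})\le G_T(S^*)+\frac n{2\eta}+\frac{wn^2}4.
\]
Finally, $\E\Phi(Z)\ge-\E\|Z\|_1\ge-n\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
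Let $S^*$ be a best fixed set, and put $e_t=f_t(S_t)-f_t(\emptyset)-g_t(S_t)\le4$. By Lemma \ref{lem:greedy},
\[
f_t(S_t)-f_t(S^*)\le g_t(S_t)-g_t(S^*)+e_t.
\]
In view of Lemma \ref{lem:linear}, it remains to bound $\E e_t$.

\emph{Part 1.} By \eqref{eq:noise}, $\|a_t-v_t\|_\infty\le2\sigma$ with probability at least $1-1/T$. On this event, Lemma \ref{lem:gap} gives
\[
a_{t,j}-a_{t,i}\ge2w-4\sigma>0\qquad\text{for all }i\in S_t,\ j\notin S_t.
\]
So $S_t$ is a prefix of $\pi_t$, and $e_t=0$. Hence $\E e_t\le4/T$, and the expected regret is at most $4\sqrt{nT}+\frac34n^2\sigma+n\sigma+4\le4\sqrt{nT}+2n^2\sigma$.

\emph{Part 2.} Here $x(v)=\clip(-\eta v)$, so $x(a_t)$ is nonincreasing along $\pi_t$. The function $x\mapsto\hat f_t(x)-f_t(\emptyset)-\langle g_t,x\rangle$ is $8$-Lipschitz in $\ell_\infty$. It vanishes at $x(a_t)$ and equals $\E_{\theta_t}e_t$ at $x(v_t)$. Thus $\E e_t\le8\eta\,\E\|a_t-v_t\|_\infty\le16\eta\sigma$. As $\sigma\ge4$, the expected regret is at most
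\[
\frac n{2\eta}+18\eta\sigma T+n\sigma=6\sqrt{n\sigma T}+n\sigma.
\]
This suffices if $n\sigma\le T$. Otherwise use $\Reg(T)\le2T$.
\end{proof}

\section{Oblivious Setting: Lower Bound}

We prove a tradeoff that also covers algorithms with some access to the past.

\begin{theorem}[Regret lower bound]\label{thm:lower}
Let $\Lambda=\ln(5T^2(Q+1))$ and
\[
K=\left\lfloor\min\left\{\sqrt{\frac T{R+n/\eps}},\ \frac1{100}\Big(\frac n\Lambda\Big)^{1/3}\right\}\right\rfloor.
\]
Suppose $K\ge1$. For every $\eps$-differentially private $(Q,R)$-algorithm, there is a fixed sequence of submodular functions with values in $[-1,1]$ on which
\[
\E[\Reg(T)]\ge\frac{nK}{12000\,\eps}.
\]
\end{theorem}

Taking $R=0$ gives Theorem 1. The same order of regret holds for all $R\le n/\eps$ once $T\ge2n/\eps$.

\subsection{The Hard Sequence}

Set
\[
k=\Big\lfloor\frac n{15K}\Big\rfloor,\qquad B=\Big\lfloor\frac k{30\eps}\Big\rfloor,\qquad
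\beta=\frac k{200K},\qquad \rho(y)=\frac1{1+e^{-y/(5K)}}.
\]
The inequality $n\ge10^6K^3\Lambda$ implies
\begin{equation}\label{eq:params}
k\ge\frac n{30K},\qquad B\ge\frac k{60\eps},\qquad
\frac k{30}\ge\frac{2\beta^2}k=\frac k{20000K^2}\ge\Lambda.
\end{equation}

\paragraph{Signals.}
Draw the planted set $H\subseteq[n]$ uniformly. There are $K^2$ \emph{sweeps}. In each sweep, every element receives a signal in $\{-1,+1\}$. Given $H$, the signals are independent. They equal $+1$ with probability $\rho(1)$ for elements of $H$, and with probability $\rho(-1)$ for the others. Both probabilities lie in $[0.45,0.55]$.

The \emph{score} of an element is the sum of its signals so far. Bayes' rule gives the following fact.
\begin{quote}
$(*)$ Given all signals through any sweep, the elements belong to $H$ independently, and an element of score $y$ does so with probability $\rho(y)$.
\end{quote}

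\paragraph{Blocks.}
Before a sweep, consider each score value $y$ with $|y|\le2K$. Split the elements of that score, in index order, into as many disjoint \emph{blocks} of size $k$ as possible. The new signals divide a block $W$ into the set $U$ that receives $+1$ and the set $V$ that receives $-1$. Call the block \emph{balanced} if $|U|,|V|\ge k/4$.

\paragraph{Functions.}
For $A\subseteq[n]$, define
\[
\bar\psi_A(S)=\min\{|S\cap A|,\ |A\setminus S|\},\qquad
\psi_A(S)=\min\{\bar\psi_A(S),\ \beta+|(S\triangle H)\cap A|\}.
\]
The function of an unbalanced block is zero. The function of a balanced block is
\[
f(S)=\frac{\psi_U(S)-|S\cap U|}{|U|}+\frac{\psi_V(S)+|S\cap V|}{|V|}.
\]
Its \emph{masked version} $\bar f$ uses $\bar\psi$ in place of $\psi$, and depends on $H$ only through the signals. In both versions the first term lies in $[-1,0]$ and the second in $[0,1]$. Both versions are submodular by the next lemma, which is proved in the appendix.

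\begin{lemma}\label{lem:sub}
The functions $\psi_A$ and $\bar\psi_A$ are submodular.
\end{lemma}

\paragraph{Schedule.}
A sweep lasts $\lfloor n/\eps\rfloor+R$ rounds. It takes its blocks in order of their smallest elements and presents the function of each block $B$ times. This uses at most $(n/k)B\le\lfloor n/\eps\rfloor$ rounds. The rest of the sweep consists of zero functions, as do all rounds after the last sweep. The sweeps fit into $T$ rounds by the choice of $K$.

Each sweep ends with at least $R$ zero functions. \emph{A nonzero function can therefore be evaluated only during its own sweep.} The \emph{masked sequence} is obtained by replacing every $f$ with $\bar f$.

\subsection{Analysis of the Hard Sequence}

We show that the planted set has very negative cost, that a private algorithm gains almost nothing on the masked sequence, and that it is unlikely to notice the masking. Expectations include the randomness of the construction.

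\begin{lemma}\label{lem:comparator}
$\E\sum_tf_t(H)\le-nK/(6000\,\eps)$.
\end{lemma}

\begin{proof}
Consider a balanced block with old score $y$. Since $\psi_A(H)\le\beta$, fact $(*)$ shows that, given the signals through the current sweep, the expectation of $f(H)$ is at most
\[
\frac{8\beta}k-\big(\rho(y+1)-\rho(y-1)\big).
\]
On $[-3K,3K]$ we have $\rho'=\rho(1-\rho)/(5K)\ge1/(25K)$. As $8\beta/k=1/(25K)$, the displayed quantity is at most $-1/(25K)$.

We now count blocks. Given $H$, a score has variance at most $K^2$. Its mean has absolute value at most $K^2(2\rho(1)-1)\le K/10$. Its second moment is thus at most $1.01K^2$, so it lies in $[-2K,2K]$ with probability at least $0.74$. All scores have the same parity, so at most $3K$ values occur in this interval. Forming blocks discards at most $3Kk\le n/5$ further elements. Each sweep therefore has at least $n/(2k)$ blocks in expectation.

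Given the earlier sweeps, the new signals in a block are independent, and each is positive with probability in $[0.45,0.55]$. The block is balanced with probability at least $1-2e^{-0.08k}\ge1/2$. Therefore
\[
\E\sum_tf_t(H)\le-K^2\cdot\frac n{4k}\cdot\frac k{60\eps}\cdot\frac1{25K}=-\frac{nK}{6000\,\eps}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:masked}
On the masked sequence, an $\eps$-differentially private algorithm has expected total cost at least $-Te^{-\Lambda}$.
\end{lemma}

\begin{proof}
Fix a sweep and condition on all earlier signals. This determines its blocks and their rounds. Fix a block $W$, and condition also on the new signals outside $W$. All masked functions before the rounds of $W$ are now fixed. The new signals in $W$ are i.i.d., because its elements have equal scores.

First consider a fixed set $S$. If $\bar f(S)<0$, the block is balanced. Writing $\alpha_A=|S\cap A|/|A|$, we then have
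\[
\bar f(S)=\min\{0,1-2\alpha_U\}+\min\{2\alpha_V,1\},
\]
so negativity forces $\alpha_U-\alpha_V>1/2$. Let $c_i=\mathbf 1[i\in S]-\alpha_W$ for $i\in W$. Then $\sum c_i=0$ and $\sum c_i^2\le k/4$. The variable $X=\sum_{i\in W}c_i\mathbf 1[i\in U]$ has mean zero, and $\bar f(S)<0$ implies
\[
X=\frac{|U||V|}k(\alpha_U-\alpha_V)>\frac{3k}{32}.
\]
By Hoeffding's inequality,
\begin{equation}\label{eq:guess}
\Pr[\bar f(S)<0]\le e^{-9k/128}\le e^{-k/15}.
\end{equation}

Now let $t$ be a round of $W$. Replacing all functions after the block with zero does not affect $S_t$. Let $S_t^0$ be the output when the $B$ functions of the block are replaced with zero as well. This set is independent of the new signals in $W$, so it satisfies \eqref{eq:guess}. Apply group privacy for each fixed value of these signals, and then average:
\[
\Pr[\bar f(S_t)<0]\le e^{\eps B}\Pr[\bar f(S_t^0)<0]\le e^{-k/30}\le e^{-\Lambda}.
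\]
The lemma follows because $\bar f\ge-1$.
\end{proof}

\begin{lemma}\label{lem:hide}
Run a $(Q,R)$-algorithm with the same coins on the true and masked sequences. With probability at least $1-2T(Q+1)e^{-\Lambda}$, the runs play the same sets and incur the same costs.
\end{lemma}

\begin{proof}
We examine the masked run, and count each play as one more evaluation. Consider an evaluation made during sweep $p$. Condition on the algorithm's coins and on the signals through sweep $p$. This fixes the queried set $S$ and the index of the queried function. By the schedule, this function is either zero in both sequences or belongs to a balanced block of sweep $p$. Evaluations after the last sweep concern only zero functions.

For a balanced block, let $A$ be $U$ or $V$. All elements of $A$ have the same current score. By $(*)$, they belong to $H$ independently with a common probability $r$. Hence
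\[
\E|(S\triangle H)\cap A|=(1-r)|S\cap A|+r|A\setminus S|\ge\bar\psi_A(S).
\]
The event $\psi_A(S)\ne\bar\psi_A(S)$ requires this count to fall more than $\beta$ below its mean. By Hoeffding's inequality and \eqref{eq:params}, this has probability at most $e^{-2\beta^2/k}\le e^{-\Lambda}$.

Take a union bound over both choices of $A$ and the at most $T(Q+1)$ evaluations. Outside the resulting event, every answer in the masked run is also the true answer. The two runs then coincide by induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The total costs of the two runs always differ by at most $2T$. By Lemmas \ref{lem:masked} and \ref{lem:hide}, the expected cost on the true sequence is at least
\[
-Te^{-\Lambda}-4T^2(Q+1)e^{-\Lambda}\ge-1.
\]
Comparing with $H$ and using Lemma \ref{lem:comparator},
\[
\E[\Reg(T)]\ge\frac{nK}{6000\,\eps}-1\ge\frac{nK}{12000\,\eps}.
\]
The sequence is independent of the algorithm's coins, so some fixed realization satisfies the same bound.
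\end{proof}

\section{Stochastic Setting}

We now show that the multiplicative price disappears for i.i.d.\ functions. The algorithm performs localization \cite{FKT20} with the proximal map
\[
P_{\eta,f}(x)=\arg\min_{y\in\mathbb R^n}\Big\{\hat f(y)+\frac{\|y-x\|_2^2}{2\eta}\Big\}.
\]
This map can be computed with $O(n)$ submodular minimizations \cite{Bach13}, and hence with $\mathrm{poly}(n)$ evaluations \cite{IFF01}. The following standard properties are proved in the appendix.

\begin{lemma}\label{lem:prox}
Let $f:2^{[n]}\to[-1,1]$ be submodular and $P=P_{\eta,f}$. For all $x,x',u\in\mathbb R^n$:
\begin{enumerate}
\item $\|P(x)-x\|_1\le4\eta$.
\item $\|P(x)-P(x')\|_1\le\|x-x'\|_1$.
\item $\hat f(x)-\hat f(u)\le\big(\|x-u\|_2^2-\|P(x)-u\|_2^2\big)/(2\eta)+16\eta$.
\end{enumerate}
\end{lemma}

Let $L=\lceil\log_2T\rceil$, and divide time into epochs of lengths $1,2,4,\dots$. In an epoch of length $m\ge L$, run Algorithm \ref{alg:local} on the functions as they arrive. Throughout the next epoch, play level sets of its output at uniformly random thresholds. Play $\emptyset$ until the first output is available.

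\begin{algorithm}[h]
\caption{\textsc{Localize}$(m,\eps)$}\label{alg:local}
\begin{algorithmic}
\State Set $s=\lfloor m/L\rfloor$, $\eta_0=\min\{\eps,\sqrt{n/s}\}$ and $y_0=0$
\For{$j=1,\dots,L$}
\State Set $\eta_j=2^{-j}\eta_0$ and $x=y_{j-1}$
\State For each of the next $s$ functions $f$, record $x$ and update $x\gets\clip(P_{\eta_j,f}(x))$
\State Let $\bar x_j$ be the mean of the $s$ recorded points
\State Set $y_j=\clip(\bar x_j+\Lap(8\eta_j/\eps))$
\EndFor
\State \Return $y_L$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Privacy and regret guarantees]
This streaming algorithm is $\eps$-differentially private on all sequences. On i.i.d.\ functions,
\[
\E[\Reg(T)]=O\Big(\sqrt{nT\log T}+\frac{n\log^2T}\eps\Big).
\]
\end{theorem}

\begin{proof}
Each function is used in at most one phase $j$ of one epoch. Fix $y_{j-1}$. By parts 1 and 2 of Lemma \ref{lem:prox}, and because clipping is nonexpansive, replacing that function moves $\bar x_j$ by at most $8\eta_j$ in $\ell_1$. Thus $y_j$ is $\eps$-differentially private. All later computation depends on that function only through $y_j$.

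Let $F=\E f_t$, and let $\bar x_0$ be the indicator vector of a minimizer of $F$. Apply part 3 of Lemma \ref{lem:prox} throughout phase $j$, with $u=\bar x_{j-1}$. Each function is independent of $u$ and of the point it updates. Telescoping gives
\[
\E\big[\hat F(\bar x_j)-\hat F(\bar x_{j-1})\big]\le\frac{\E\|y_{j-1}-\bar x_{j-1}\|_2^2}{2\eta_js}+16\eta_j.
\]
The numerator is at most $n$ for $j=1$, and at most $128n\eta_{j-1}^2/\eps^2$ afterwards. The final noise increases $\hat F$ by at most $32\eta_L(1+\ln n)/\eps\le32n/T$ in expectation. Summing,
\[
\E\hat F(y_L)-\min F\le\frac n{\eta_0s}+\frac{128n\eta_0}{\eps^2s}+16\eta_0+\frac{32n}T
=O\Big(\sqrt{\frac ns}+\frac n{\eps s}\Big).
\]
The next epoch has at most $2m$ rounds, so its expected excess cost over $\min F$ is $O(\sqrt{nmL}+nL/\eps)$. The initial epochs contribute $O(L)$. Summing over epochs gives the claimed bound relative to $T\min F$. Finally, the maximal inequality for $2^n$ subgaussian variables gives $T\min F-\E\min_S\sum_tf_t(S)\le\sqrt{2nT}$.
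\end{proof}

\begin{thebibliography}{99}
\bibitem{AS17} N.~Agarwal and K.~Singh. The price of differential privacy for online learning. ICML, 2017.
\bibitem{AFKKST26} H.~Asi, V.~Feldman, S.~Kale, T.~Koren, M.~Singhal and K.~Talwar. A few experts suffice: Near-optimal (private) online learning with limited subscriptions. arXiv:2612.28113, 2026.
\bibitem{AFKT23} H.~Asi, V.~Feldman, T.~Koren and K.~Talwar. Private online prediction from experts: Separations and faster rates. COLT, 2023.
\bibitem{AKLT24} H.~Asi, T.~Koren, D.~Liu and K.~Talwar. Private online learning via lazy algorithms. arXiv:2406.03620, 2024.
\bibitem{Bach11} F.~Bach. Shaping level sets with submodular functions. NIPS, 2011.
\bibitem{Bach13} F.~Bach. Learning with submodular functions: A convex optimization perspective. \emph{Foundations and Trends in Machine Learning}, 2013.
\bibitem{CC18} A.~R.~Cardoso and R.~Cummings. Differentially private online submodular optimization. arXiv:1807.02290, 2018.
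\bibitem{CCK21} D.~Chakrabarty, Y.~Chen and S.~Khanna. A polynomial lower bound on the number of rounds for parallel submodular function minimization. FOCS, 2021.
\bibitem{CSS11} T.-H.~H.~Chan, E.~Shi and D.~Song. Private and continual release of statistics. \emph{ACM TISSEC}, 2011.
\bibitem{CT80} M.~Crandall and L.~Tartar. Some relations between nonexpansive and order preserving mappings. \emph{Proc.\ AMS}, 1980.
\bibitem{DMNS06} C.~Dwork, F.~McSherry, K.~Nissim and A.~Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
\bibitem{DNPR10} C.~Dwork, M.~Naor, T.~Pitassi and G.~Rothblum. Differential privacy under continual observation. STOC, 2010.
\bibitem{FKT20} V.~Feldman, T.~Koren and K.~Talwar. Private stochastic convex optimization: Optimal rates in linear time. STOC, 2020.
\bibitem{Fuj05} S.~Fujishige. \emph{Submodular Functions and Optimization}. Elsevier, 2005.
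\bibitem{GHIM09} M.~Goemans, N.~Harvey, S.~Iwata and V.~Mirrokni. Approximating submodular functions everywhere. SODA, 2009.
\bibitem{HT10} M.~Hardt and K.~Talwar. On the geometry of differential privacy. STOC, 2010.
\bibitem{HK12} E.~Hazan and S.~Kale. Online submodular minimization. \emph{JMLR}, 2012.
\bibitem{IFF01} S.~Iwata, L.~Fleischer and S.~Fujishige. A combinatorial strongly polynomial algorithm for minimizing submodular functions. \emph{JACM}, 2001.
\bibitem{KMSTTX21} P.~Kairouz, B.~McMahan, S.~Song, O.~Thakkar, A.~Thakurta and Z.~Xu. Practical and private (deep) learning without sampling or shuffling. ICML, 2021.
\bibitem{ST13} A.~Smith and A.~Thakurta. (Nearly) optimal algorithms for private online learning in full-information and bandit settings. NIPS, 2013.
\bibitem{SF11} Z.~Svitkina and L.~Fleischer. Submodular approximation: Sampling-based algorithms and lower bounds. \emph{SIAM J.\ Computing}, 2011.
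\end{thebibliography}

\appendix
\section{Omitted Proofs}

\begin{proof}[Proof of Lemma \ref{lem:sub}]
Let $(X_1,X_2,X_3)=(\emptyset,H\cap A,A)$ and $(c_1,c_2,c_3)=(0,\beta,0)$. Then $\psi_A=\min_jm_j$, where
\[
m_j(S)=c_j+|(S\cap A)\triangle X_j|.
\]
Each $m_j$ is affine in $\mathbf 1_S$. Its coefficient $\mu_j(e)$ is $-1$ on $X_j$, $+1$ on $A\setminus X_j$, and $0$ elsewhere. The sets $X_j$ increase with $j$, so $\mu_j(e)$ is nonincreasing in $j$.

Suppose $\psi_A(S)=m_i(S)$ and $\psi_A(S')=m_j(S')$, where $i\le j$ without loss of generality. Then
\begin{align*}
\psi_A(S\cap S')+\psi_A(S\cup S')&\le m_i(S\cap S')+m_j(S\cup S')\\
&=m_i(S)+m_j(S')+\sum_{e\in S\setminus S'}\big(\mu_j(e)-\mu_i(e)\big)\\
&\le\psi_A(S)+\psi_A(S').
\end{align*}
Omitting $m_2$ gives the proof for $\bar\psi_A$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:prox}]
Optimality gives $P(x)=x-\eta g$ for some $g\in\partial\hat f(P(x))$. This $g$ is a convex combination of greedy vectors, which proves part 1. It also shows that $\sum_i(x_i-P(x)_i)=\eta(f([n])-f(\emptyset))$ does not depend on $x$.

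For part 2 we follow Crandall and Tartar \cite{CT80}. First, $P$ preserves the coordinatewise order. Let $x\le z$, $y=P(x)$ and $y'=P(z)$. Checking each coordinate gives
\[
\|y\wedge y'-x\|_2^2+\|y\vee y'-z\|_2^2\le\|y-x\|_2^2+\|y'-z\|_2^2.
\]
Together with part 4 of Lemma \ref{lem:greedy}, this shows that $y\wedge y'$ and $y\vee y'$ also solve the two proximal problems. Uniqueness gives $y\le y'$. Now take arbitrary $x,x'$ and put $z=x\vee x'$. Then
\begin{align*}
\|P(x)-P(x')\|_1&\le\sum_i\big(2P(z)_i-P(x)_i-P(x')_i\big)\\
&=\sum_i(2z_i-x_i-x'_i)=\|x-x'\|_1.
\end{align*}

For part 3, Lipschitz continuity and part 1 give $\hat f(x)\le\hat f(P(x))+16\eta$. Moreover,
\[
\hat f(P(x))-\hat f(u)\le\frac{\langle x-P(x),P(x)-u\rangle}\eta
\le\frac{\|x-u\|_2^2-\|P(x)-u\|_2^2}{2\eta}.\qedhere
\]
\end{proof}

\end{document}
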